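\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Risk}{\mathcal{R}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\KL}{KL}

\title{The Cost of Secure Aggregation in Personalized Federated Learning:\\ Minimax Rates for Every Number of Rounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Clients that share a low-dimensional representation can learn it together from far fewer samples than any of them would need alone. In a federated system, however, the server sees only the sum of the clients' messages, the messages are short, and the rounds are few. We determine how much of the gain from cooperation survives these constraints. Suppose $n$ clients, each with $m$ noisy samples, share a $k$-dimensional linear representation in $\R^d$. Over a broad range of parameters, the minimax squared subspace error among all protocols that aggregate $L$ bits in each of $T$ rounds is
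\[
\min\Big\{1,\ \frac{dk}{nm}+\frac{d^2}{L}\Big(\frac{dk^2}{nm^2}\Big)^{T}\Big\}.
\]
For $n\ge d$ this holds up to logarithmic factors in $m$. For $n<d$ it holds up to these factors and one round. The lower bound allows arbitrary nonlinear encodings, unlimited local computation, and reuse of all data in every round. It is not a consequence of limited bandwidth per client: the same messages achieve the centralized rate in one round if the server reads them separately. The proof introduces a way to exploit the summation itself, by hiding an informative client in a secret pool of uninformative ones.
\end{abstract}

\section{Introduction}

Personalized federated learning aims to give every client its own model while drawing on the data of all clients. Collins, Hassani, Mokhtari and Shakkottai \cite{collins} proposed to do this by training a shared representation together with a small private head for each client. For noiseless linear regression with a representation of constant dimension, they proved that their algorithm FedRep needs $O((d/n+\log n)\log(1/\epsilon))$ samples per client. A client working alone needs $\Theta(d)$, so the speed-up is linear in the number of clients.

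Later work found the best possible gain when labels are noisy and all data can be pooled \cite{niu}. Federated learning forbids this pooling. Under secure aggregation \cite{bonawitz} the server learns only a modular sum of the clients' messages. Each message is about as long as the model, and each round is expensive. The iterations of FedRep respect these constraints. Its analysis, however, starts from a round in which every client uploads a $d\times d$ matrix, which is $d/k$ times larger than the model. This leaves a basic question open:
\begin{quote}
``\textit{How much can clients gain from cooperation when the server receives only a few short sums?}''
\end{quote}
We answer it for all protocols of this kind, in the standard linear model with label noise.

\medskip
\noindent\textbf{Main Contributions.} Define
\begin{equation}\label{eq:rate}
\Phi_T(m):=\frac{dk}{nm}+\frac{d^2}{L}\Big(\frac{dk^2}{nm^2}\Big)^{T}.
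\end{equation}
\begin{itemize}
\item[(i)] \textbf{A lower bound for all aggregation protocols.} If $n\ge d$, every protocol with $T$ rounds of $L$ bits has worst-case squared error at least $c\min\{1,\Phi_T(Cm)\}$, for absolute constants $c$ and $C$. If $n<d$, the same holds with $\Phi_{T+1}$ in place of $\Phi_T$.
\item[(ii)] \textbf{A matching algorithm.} A subspace iteration whose width is set by the message length has squared error at most $\Phi_T(m/(C\log^3(nd)))$.
\item[(iii)] \textbf{A proof method specific to sums.} A sum can be computed from two partial sums across \emph{any} split of the clients, including a split that the protocol does not know. We turn this observation into a bound on Fisher information.
\end{itemize}

\noindent\textbf{Consequences.} For this summary take $k$ and the target accuracy to be constants, and ignore logarithms in $m$ and $L$.

\emph{(I) A square-root speed-up.} With model-sized messages and $n\ge d$ clients, the number of samples needed per client is $1+\sqrt{d^{1+1/T}/n}$. At $n=d$ this is $d^{1/2}$ for one round and $d^{1/4}$ for two rounds. With pooled data it is $1$.

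\emph{(II) The price of linear speed-up.} With $n=d^\gamma$ clients, $0<\gamma<1$, and model-sized messages, reaching $m=d/n$ takes at least $\frac1{1-\gamma}-1$ rounds, and $\lceil\frac1{1-\gamma}\rceil$ rounds suffice.

\emph{(III) The limits of local computation.} No number of local updates, and no compression or sketching scheme, improves these exponents.

\subsection{Related Work}

\textbf{Linear representation learning.} Statistical guarantees for a shared linear representation appear in \cite{du,tripuraneni,duchi}, and iterative algorithms are analyzed in \cite{collins,thekumparampil,zhang,ding}. For well-conditioned heads, Niu, Su, Xu and Yang \cite{niu} showed that the optimal squared error with pooled data is $\frac{dk}{nm}+\frac{dk^2}{nm^2}$, up to logarithms; see also \cite{cai}. This is the case $T=1$, $L=d^2$ of \eqref{eq:rate}. The lower bounds in this line of work do not depend on rounds or message length.

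\textbf{Rounds and aggregation.} The closest lower bounds concern algorithms that access a matrix through linear queries. Simchowitz, El Alaoui and Recht \cite{simchowitz} showed that PCA needs logarithmically many matrix--vector products. Kacham and Woodruff \cite{kacham} showed that recovering a planted low-rank $d\times d$ matrix from $q$ noisy linear measurements per round takes $\Omega(\log(d^2/q)/\log\log d)$ rounds. We follow their plan of showing that information grows at most geometrically. Here, however, a client may send any function of its dataset, and the growth factor must have the right dependence on $n$, $m$ and $k$. Dudeja and Hsu \cite{dudeja} bound the total communication for related spiked models. Dagan and Feldman \cite{dagan} prove that interaction is necessary for some learning problems under local constraints. Communication bounds under secure aggregation are known for mean estimation \cite{chen,ullah}, where one round suffices. We know of no earlier lower bound on the rounds needed to learn a shared representation under secure aggregation.

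\textbf{Tools.} Bounding the trace of the Fisher information of a transcript is the approach of Barnes, Han and \"Ozg\"ur \cite{barnes}. Our rotation argument is a spherical form of the Maurey--Pisier argument \cite{pisier}. Step 2 of Lemma~\ref{lem:client} is a second-moment relative of the bound on interactive correlation estimation in \cite{hadar}.

\section{Problem Formulation}

An \emph{instance} consists of a matrix $B^*\in\R^{d\times k}$ with orthonormal columns, heads $w_1,\dots,w_n\in\R^k$, and noise levels $\sigma_1,\dots,\sigma_n$. None of these is known to the clients or the server. Client $i$ holds $m$ samples $(X_i,y_i)\in\R^{m\times d}\times\R^m$, where
\[
y_i=X_iB^*w_i+\sigma_i\xi_i .
\]
We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm.

\begin{assumption}[Gaussian design]\label{as:design}
All entries of the $X_i$ and $\xi_i$ are independent standard Gaussians, and $\sigma_i^2\le2$ for every $i$.
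\end{assumption}

\begin{assumption}[Client diversity]\label{as:div}
The heads satisfy $|w_i|\le1$ and $\frac1{50k}I_k\preceq\frac1n\sum_iw_iw_i^\top\preceq\frac1kI_k$.
\end{assumption}

This is a Gaussian version of the well-represented setting of \cite{niu}. As in \cite{collins}, an estimate $\hat B\in\R^{d\times k}$ with orthonormal columns is judged by the principal angle distance $\dist(\hat B,B^*)=\|(I-\hat B\hat B^\top)B^*\|$.

\begin{definition}[Aggregation protocol]\label{def:protocol}
A $(T,L)$-protocol uses an abelian group of order at most $2^L$ and runs for $T$ rounds. In each round, client $i$ computes a group element as an arbitrary measurable function of $i$, the round number, its whole dataset, the earlier aggregates, and public or private randomness. The sum of these $n$ elements is the \emph{aggregate} of the round, and everyone learns it. The output $\hat B$ is a randomized function of the aggregates and the public randomness.
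\end{definition}

Partial participation is included, since an absent client can send zero. After quantization, FedAvg and FedRep are protocols of this type. The quantity we study is
\[
\Risk(T,L):=\inf_{(T,L)\text{-protocols}}\ \sup_{\text{instances}}\ \E\,\dist^2(\hat B,B^*),
\]
where the supremum is over instances that satisfy Assumptions~\ref{as:design} and~\ref{as:div}.

\subsection{Comparison with Standard Federated Learning}\label{sec:compare}

Neither aggregation nor personalization creates a need for interaction by itself. The vector $z_i=X_i^\top y_i/m$ is an unbiased estimate of $B^*w_i$. If all clients have the same regressor, one aggregate of the $z_i$ estimates it with squared error $O(d/(nm))$. If the heads differ but the server can read each message, then each client can send two independent vectors of this form. This attains the pooled-data rate in one round \cite{niu}.

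The difficulty appears when the two are combined. Let $k=1$ and $w_i=\pm1$, so that the $z_i$ cancel in the sum. To add up coherently, the clients must know their relative signs. To learn its sign, a client needs an estimate of $B^*$, which is what the sum was meant to provide. Our result gives the fastest rate at which a protocol can escape this circle.

\section{Algorithm}

The protocol maintains a representation $U\in\R^{d\times K}$. Its width
$K=\lfloor L/(9d\log(nd))\rfloor$
is as large as the message length allows. It runs for $T'=\min\{T,\lceil\log d\rceil\}$ rounds, and each client splits its data into $2T'$ batches of size $m_0=\lfloor m/(2T')\rfloor$.

\textbf{Client Update.} Client $i$ computes $X^\top y/m_0$ on each of two unused batches, obtaining $z_i$ and $z_i'$. Its head is $h_i=U^\top z_i'$, which is one gradient step from zero. Its message is $z_ih_i^\top$. The entries are rounded to integer multiples of $(nd)^{-4}$, and these integers are added modulo $(nd)^6$. The group therefore has order at most $2^L$.

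\textbf{Server Update.} The server orthonormalizes the average message. After the last round it keeps the $k$ leading directions.

\begin{algorithm}[ht]
\caption{Aggregated subspace iteration}\label{alg}
\begin{algorithmic}
\STATE Let $U_0$ be an orthonormal basis for the columns of a standard Gaussian $\Omega\in\R^{d\times K}$.
\FOR{$t=1,\dots,T'$}
\STATE Each client $i$ computes $z_i,z_i'$ on unused batches and sets $h_i=U_{t-1}^\top z_i'$.
\STATE The server obtains $Y_t=\frac1n\sum_iz_ih_i^\top$, up to rounding.
\STATE The server chooses $U_t\in\R^{d\times K}$ with orthonormal columns whose span contains that of $Y_t$.
\ENDFOR
\STATE Output the top $k$ left singular vectors of $Y_{T'}$.
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg} is the noisy power method with oversampling \cite{hardt}, applied to the two-replica statistic of \cite{niu}. Its ingredients are known. What is new is that no protocol does substantially better.

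\section{Minimax Rate for Linear Representations}

We work in the regime where a client has enough samples to fit a head but too few to learn alone. The message length ranges from the size of the model to the size of a $d\times d$ matrix.

\begin{assumption}[Parameter range]\label{as:range}
For a sufficiently large absolute constant $C_0$,
\[
\max\{k,\,C_0\log^2(nd)\}\le m\le d/100,\qquad n\ge C_0k,\qquad C_0\,dk\log^2(nd)\le L\le d^2 .
\]
\end{assumption}

\begin{theorem}\label{thm:main}
There are absolute constants $c,C>0$ such that the following hold under Assumption~\ref{as:range}.
\begin{itemize}
\item[(a)] If $T\ge2$, or if $T=1$ and $m\le k\sqrt{d/\log(nd)}$, then
\[
\Risk(T,L)\ \ge\ c\,\min\Big\{1,\ \frac{dk}{nm}+\min\Big\{1,\frac nd\Big\}\,\frac{d^2}{L}\Big(\frac{c\,dk^2}{nm^2}\Big)^{T}\Big\}.
\]
\item[(b)] For every $T\ge1$ and every instance satisfying Assumptions~\ref{as:design} and~\ref{as:div}, Algorithm~\ref{alg} achieves
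\[
\E\,\dist^2(\hat B,B^*)\ \le\ \Phi_T\Big(\frac{m}{C\log^3(nd)}\Big).
\]
\end{itemize}
\end{theorem}

The proof is in Appendix~\ref{app}. Put
\[
\rho:=\frac{nm^2}{dk^2}.
\]
Informally, a protocol starts with the fraction $L/d^2$ of the information it needs. Each round multiplies this information by about $\rho$, until the statistical limit is reached.

\textbf{How much does federation help?} Let $n\ge d$. Within the range of the theorem and up to logarithms, the number of samples per client that is necessary and sufficient for a small squared error $\epsilon^2$ is
\[
k+\frac{dk}{n\epsilon^2}+k\sqrt{\frac dn}\,\Big(\frac{d^2}{L\epsilon^2}\Big)^{1/(2T)} .
\]
The last term is the cost of aggregation.

\textbf{Fewer clients than dimensions.} If $nm\le dk$, the risk is of constant order. Otherwise $n/d\ge k/m\ge1/\rho$. So for every $n$, part (a) gives $\Risk(T,L)\ge c\min\{1,\Phi_{T+1}(Cm)\}$. Whatever any protocol achieves in $T$ rounds, Algorithm~\ref{alg} achieves up to a constant in $T+1$ rounds, with a polylogarithmic factor more samples.

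\textbf{Remark on initialization.} Let $n=\Theta(d)$ and $m=k\,\mathrm{polylog}(d)$, which is enough when data are pooled. A protocol that reaches a small constant error in a bounded number of rounds must then have $L\ge d^2/\mathrm{polylog}(d)$. This is essentially the size of the moment matrix that initializes FedRep. With shorter messages, $\Omega(\log(d^2/L)/\log\log d)$ rounds are necessary. If $m=\Theta(k)$, then $\Omega(\log(d^2/L))$ rounds are necessary.

\section{Discussion}

Learning one global linear model under secure aggregation takes a single round. Learning a representation for personalized models takes about $\log(d^2/L)/\log\rho$ rounds, and the rate \eqref{eq:rate} describes the trade-off between rounds, message length, clients and local data.

Three cases remain open. The hard instances use label noise whose variance lies in $[1,2]$ and differs between clients, so the lower bound does not cover equal variances or the noiseless model of \cite{collins}. For $n<d$, a gap of one round remains. For $T=1$ and $m>k\sqrt{d/\log(nd)}$, we have only the lower bound inherited from $T=2$.

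\appendix
\section{Proof of Main Result}\label{app}

\subsection{Preliminaries}

The letters $c,C$ denote absolute constants that may change from line to line. Put
\[
\lambda=\frac mk,\qquad r=\frac1{2\sqrt k},\qquad \eta=(nd)^{-100},
\]
so that $\rho=n\lambda^2/d$ and $r^2m\le\lambda$. Assumption~\ref{as:range} gives $\log(1/\eta)\le m\le d$. We use standard concentration for $\chi^2$ variables, Gaussian quadratic forms and sample covariances \cite{vershynin}, together with three facts.

\begin{itemize}
\item[(F1)] Let $G$ have independent, centered, sub-Gaussian rows with variance proxy $v$. Let $A,A'$ be fixed matrices of ranks $p,q$. Then $\|A^\top GA'\|\le C\|A\|\|A'\|\sqrt{v\,(p+q+\log(1/\eta))}$ with probability at least $1-\eta$. This is the usual net argument \cite[Section 4.4]{vershynin}.

\item[(F2)] A random unit vector $x\in\R^{D}$ with smooth positive density $h$ can be coupled with a uniform unit vector $x^\circ$ so that $\E|x-x^\circ|^2\le(D-2)^{-2}\,\E|\nabla\log h(x)|^2$. This combines the logarithmic Sobolev and transport inequalities on the sphere \cite{otto}.

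\item[(F3)] For $M\succeq0$ let $N(M)=(M-I)^2(M+I)^{-1}$. Then $\tr N(M)$ is convex in $M$, $N(M)\preceq M+I$, and $M\preceq2N(M)+3I$. For every random vector $g$,
\[
\tr N(\E gg^\top)\le4\KL\big(g\,\|\,\mathcal N(0,I)\big).
\]
The first three claims follow from $\frac{(x-1)^2}{x+1}=x-3+\frac4{x+1}$. For the last, Gaussians maximize entropy given second moments. So the divergence is at least $\frac12\sum(x-1-\log x)$, summed over the eigenvalues $x$ of $\E gg^\top$, and $x-1-\log x\ge\frac{(x-1)^2}{2(x+1)}$.
\end{itemize}

\paragraph{The hard instance.} Let $b$ be a uniform unit vector in the first $d-k+1$ coordinates. The columns of $B^*$ are $b$ and the last $k-1$ coordinate vectors. Independently, each client is \emph{active} or \emph{idle} with probability $1/2$. An active client draws $a_i$ uniformly from $[-r,r]$. An idle client has $a_i=0$ and receives a uniform \emph{color} in $\{1,\dots,T\}$, which is used only in the analysis. Set
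\[
w_i=(a_i,\tfrac12f_i),\qquad\sigma_i^2=2-a_i^2,
\]
where $f_i$ cycles through the coordinate vectors of $\R^{k-1}$ (and is absent if $k=1$).

The first diagonal entry of $\frac1n\sum w_iw_i^\top$ has mean $\frac1{24k}$ and standard deviation at most $\frac1{4k\sqrt n}$. The rest of the first column has expected squared norm at most $\frac1{16kn}$. The remaining block is diagonal, with entries in $[\frac1{5k},\frac3{5k}]$. Since $n\ge C_0k$, Assumption~\ref{as:div} holds with probability at least $1/2$.

The last $k-1$ coordinates of the covariates are independent of the other underlying variables, and their contribution to the labels is known. We condition on them and on all randomness of the protocol. In the lemmas below we write $d$ for $d-k+1$, which affects only constants. We are left with a deterministic protocol in which the data of client $i$ have law $P_{a_i,b}$. Here $P_{a,v}$ is the law of $(X,y)$ with
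\[
y=aXv+\sigma_a\xi,\qquad\sigma_a^2=2-a^2 .
\]
The idle law $P_0:=P_{0,v}$ does not depend on $v$. As a function of $v\in\R^d$, the density $p$ of $P_{a,v}$ satisfies
\begin{equation}\label{eq:deriv}
\frac{\nabla p}{p}=\frac a{\sigma_a}X^\top\xi,\qquad
\frac{\nabla^2p}{p}=\frac{a^2}{\sigma_a^2}\big(X^\top\xi\xi^\top X-X^\top X\big).
\end{equation}
Gradients with respect to $b$ are taken along the sphere.

\paragraph{Rotated clients.} Given $b$, let $b'$ be a uniform unit vector in $b^\perp$. For $\phi\in[0,\pi]$ put
\[
b_\phi=\cos\phi\,b+\sin\phi\,b',\qquad\dot b=-\sin\phi\,b+\cos\phi\,b' .
\]
Then $(b_\phi,\dot b)$ is a uniformly random orthonormal pair. An \emph{$(a,\phi)$-client} draws its own $b'$ and has data from $P_{a,b_\phi}$. Let $\tilde P_{a,\phi,b}$ be the law of its data given $b$ alone.

A plane rotation that moves $b$ at unit speed moves $b_\phi$ at speed at most one. By \eqref{eq:deriv}, the Fisher information of $\tilde P_{a,\phi,b}$ is therefore at most $a^2m\le\lambda$ in every tangent direction at $b$.

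\paragraph{Populations.} Split the clients into at most $2n/s$ \emph{blocks} of size at most $s:=\min\{n,d\}$. For $1\le t\le T$, a \emph{level-$t$ population} gives each client one of three roles.
\begin{itemize}
\item A \emph{frozen} client has a fixed dataset.
\item An \emph{exposed} client is an $(a,\phi)$-client, for some fixed $a\in[0,r]$ and $\phi$. There are at most $T-t$ of these.
\item A \emph{hidden} client is active with probability $\frac T{T+t}$. It is idle with color $\tau$ with probability $\frac1{T+t}$, for each $\tau\le t$.
\end{itemize}
The clients are independent given $b$. The hard instance is the level-$T$ population in which every client is hidden.

Run the protocol on a level-$t$ population. The \emph{observation} $O_t$ consists of the data of the exposed clients and the sum of each block's messages in each of rounds $1,\dots,t$. It determines the aggregates of these rounds. Its likelihood $\mathcal L(b)$ has one factor for each exposed client and one factor $h(b)$ for each block. Here $h(b)$ is the probability that the block's hidden clients, when shown the recorded aggregates, produce the recorded sums. The block's score is
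\[
S:=\nabla\log h(b)=\E\Big[\sum_i\psi_i\,\Big|\,b,O_t\Big],\qquad
\psi_i:=\frac{a_i}{\sigma_i}(I-bb^\top)X_i^\top\xi_i ,
\]
where $i$ ranges over the hidden clients of the block.

Given $b$ and the observation up to any round, different blocks are independent. Each $S$ is a sum over rounds of conditionally centered increments. Hence the scores of the different factors are orthogonal in $L^2$, and
\begin{equation}\label{eq:orth}
\E|\nabla\log\mathcal L|^2\le(T-t)\lambda d+\sum_{\text{blocks}}\E|S|^2 .
\end{equation}
Let $j_t$ be the supremum of $d^{-2}\,\E|\nabla\log\mathcal L|^2$ over level-$t$ populations. The $\psi_i$ are centered and independent given $b$, with $\E|\psi_i|^2\le\lambda d$. Therefore
\begin{equation}\label{eq:full}
j_T\le n\lambda/d .
\end{equation}

\subsection{Auxiliary Lemmas}

The first lemma converts Fisher information into error. It is a form of Hardy's inequality.

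\begin{lemma}\label{lem:hardy}
In the hard instance, let $\Delta$ be the distance from $b$ to a subspace of dimension at most $k$ that is determined by $O_T$. Then $\E\Delta^{-2}\le C(1+j_T)$.
\end{lemma}

\begin{proof}
Let $q\ge d-k$ be the codimension of the subspace. On the sphere, the function $\Delta^2$ has Laplacian $2q-2d\Delta^2$, and $|\nabla\Delta^2|^2\le4\Delta^2$. For $\varepsilon>0$ let $f=\frac12\log(\Delta^2+\varepsilon)$. Then $|\nabla f|^2\le(\Delta^2+\varepsilon)^{-1}$, and the Laplacian of $f$ is at least $(q-2)(\Delta^2+\varepsilon)^{-1}-d$. Put $Z=\E(\Delta^2+\varepsilon)^{-1}$. Integrating by parts in $b$ for each fixed $O_T$ gives
\[
(d-k-2)Z-d\le-\E\langle\nabla f,\nabla\log\mathcal L\rangle\le d\sqrt{Zj_T}.
\]
So $Z\le C(1+j_T)$. Now let $\varepsilon\to0$.
\end{proof}

For the rest of the lower bound we assume
\begin{equation}\label{eq:regime}
\lambda\le2\sqrt{d/\log(nd)}\qquad\text{and}\qquad\rho\ge\lambda\ge1 .
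\end{equation}
The other cases are handled in Section~\ref{sec:mainproof}. Under \eqref{eq:regime}, the private direction of a rotated client looks like additional label noise.

\begin{lemma}\label{lem:dom}
There is an absolute constant $C_1$ such that $\tilde P_{a,\phi,b}(F)\le C_1P_{a\cos\phi,b}(F)+\eta$ for all $a\in[0,r]$, all $\phi$ and $b$, and all events $F$.
\end{lemma}

\begin{proof}
Condition on $X$ and put $X_\perp=X(I-bb^\top)$. Consider the projection of $\sqrt{d-1}\,b'$ onto the $m$-dimensional row space of $X_\perp$. The ratio of its density at $x$ to the standard Gaussian density equals the $\chi^2_{d-1-m}$ density at $d-1-|x|^2$ divided by the $\chi^2_{d-1}$ density at $d-1$. This is at most $C$, since $m\le d/2$.

Let $\sigma^2=\sigma_a^2+a^2\sin^2\phi=\sigma^2_{a\cos\phi}$. It follows that the law of $y-a\cos\phi\,Xb$ is at most $C$ times $\mathcal N(0,\sigma^2(I+E))$, where
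\[
E=\frac{a^2\sin^2\phi}{\sigma^2}\Big(\frac{X_\perp X_\perp^\top}{d-1}-I\Big).
\]
With probability at least $1-\eta/2$ we have $\|E\|\le Ck^{-1}\sqrt{m/d}$. By \eqref{eq:regime} and Assumption~\ref{as:range}, this gives $\|E\|_F\le C/\sqrt{\log(nd)}$ and $\|E\|\le1/\log(nd)$.

Under $\mathcal N(0,\sigma^2(I+E))$, the log-likelihood ratio against $\mathcal N(0,\sigma^2I)$ is distributed as $\frac12(Z^\top EZ-\log\det(I+E))$, with $Z$ standard Gaussian. Except with probability $\eta^2$, this is at most
\[
C\Big(\|E\|_F^2+\|E\|_F\sqrt{\log(1/\eta)}+\|E\|\log(1/\eta)\Big)\le C .
\]
Under $P_{a\cos\phi,b}$, the vector $y-a\cos\phi\,Xb$ has law $\mathcal N(0,\sigma^2I)$ given $X$. The claim follows.
\end{proof}

\paragraph{Hiding one client in a pool.} Fix a level-$t$ population and a block. From now on, sums over $i$ range over the hidden clients of this block. Replace one such client $i$ by an $(a,\phi)$-client, with data $D=(X,y)$ and noise $\xi$. We write $\E_{i,a,\phi}$ for expectation in this experiment, and $\E_{i,a}$ when $\phi$ is uniform on $[0,\pi]$.

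The \emph{pool} consists of $i$ and the other hidden clients of the block that have color $t$. The \emph{pool sum} of a round is the sum of their messages. Let $\iota$ be an independent uniform index in $\{1,\dots,m\}$. We use two pairs of a vector and a weight:
\[
(g,\omega)=\big(X^\top\xi/|\xi|,\ |\xi|^2\big)\qquad\text{and}\qquad(g,\omega)=(\text{row $\iota$ of }X,\ m).
\]
In both cases we replace $g$ by its projection onto $b_\phi^\perp$, and we regard the matrices built from $g$ as operators on $b_\phi^\perp$. Given $(\phi,b,b',\xi,\iota)$, each $g$ is standard Gaussian on $b_\phi^\perp$.

For $1\le\tau\le t$ we define the following.
\begin{itemize}
\item The \emph{view} $V_\tau$ consists of the identities and data of the pool members, and the aggregates before round $\tau$.
\item $\F_\tau$ is generated by $\phi,b_\phi,\xi,\iota$, the identities of the pool members, and the aggregates and pool sums before round $\tau$.
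\item $\G_\tau$ is generated by $\F_\tau$, the pool sum of round $\tau$, and a bit $\chi_\tau$. This bit is a function of $V_\tau$, chosen below.
\end{itemize}
The sum structure gives the following property:
\begin{equation}\label{eq:ci}
\text{given $\F_\tau$, or given $\G_\tau$, the pool's data are independent of $(\dot b,\text{ all other data})$.}
\end{equation}
Indeed, this holds given $\F_1$. Prescribing the aggregates, the pool sums and $\chi_\tau$ then imposes one constraint on the pool's data and a separate constraint on the other data.

\begin{lemma}\label{lem:client}
There are numbers $\ell_i\ge1$ with $\sum_i\ell_i\le3T^3L$ such that the following holds with
\[
x_i:=(C\lambda)^{t-1}\frac{\ell_i}d+\sum_{\tau=1}^{t-1}(C\lambda)^{t-1-\tau}j_\tau .
\]
For every $i$ and $a\in[0,r]$ there is a function $\chi_t$ of $V_t$, not depending on $\phi$, such that for both choices of $g$,
\[
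\sup_\phi\Prob_{i,a,\phi}(\chi_t=0)\le C\lambda x_i,\qquad
\E_{i,a}\Big[\chi_t\,\dot b^\top N\big(\E_{i,a}[gg^\top\mid\G_t]\big)\,\dot b\Big]\le Cx_i .
\]
\end{lemma}

\begin{proof}
Fix $i$ and $a$, and write $\E=\E_{i,a}$. We follow the experiment through the rounds $\tau=1,\dots,t$.

\medskip\noindent\emph{Step 1: $\dot b$ is nearly uniform given $\F_\tau$.}
Given $\F_1$, the vector $\dot b$ is uniform on the unit sphere of $b_\phi^\perp$. Let $\tau\ge2$. Condition on $\phi$, and on the identities and data of all hidden clients other than $i$ whose color is at least $\tau$. The result is a level-$(\tau-1)$ population, in which those clients are frozen and $i$ is exposed. Its observation $O_{\tau-1}$, together with $b_\phi$, $\iota$ and the conditioning, determines $\F_\tau$.

Given all these variables, the density of $\dot b$ is proportional to $\mathcal L'(\cos\phi\,b_\phi-\sin\phi\,\dot b)$. Here $\mathcal L'$ is the likelihood of $O_{\tau-1}$ without the factor of client $i$, whose data depend only on $b_\phi$. By the orthogonality of scores, $\E|\nabla\log\mathcal L'|^2\le d^2j_{\tau-1}$. Apply (F2), and average the resulting couplings given $\F_\tau$. We obtain a decomposition
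\[
\dot b=\dot b^\circ+e,\qquad\delta_\tau:=\E|e|^2\le Cj_{\tau-1}\quad(\tau\ge2),\qquad\delta_1=0,
\]
in which $\dot b^\circ$ is uniform on the unit sphere of $b_\phi^\perp$ given $\F_\tau$. We generate $\dot b^\circ$ from $(\dot b,\F_\tau)$ and fresh randomness. Then \eqref{eq:ci} remains true with $(\dot b,\dot b^\circ)$ in place of $\dot b$, and $\dot b^\circ$ is also uniform given $\G_\tau$.

Taking the maximum over the two choices of $g$, define
\[
\epsilon_\tau=\max_g\E\langle g,e\rangle^2,\qquad
\nu_\tau=\max_g\frac{\E\tr N(\E[gg^\top\mid\F_\tau])}{d-1}.
\]
Note that $\epsilon_1=\nu_1=0$.

\medskip\noindent\emph{Step 2: $e$ is not aligned with $g$.}
Let $M=\E[gg^\top\mid\F_\tau]$, $N=N(M)$ and $H=(I-M)(I+M)^{-1}$. Then
\[
N=(M-I)+2H,\qquad\|H\|\le1,\qquad H^2\preceq N .
\]
By \eqref{eq:ci}, $\E\,\dot b^\top M\dot b=\E\langle g,\dot b\rangle^2=1$. Also $\E\,\dot b^{\circ\top}M\dot b^\circ=\E|g|^2/(d-1)=1$. Hence
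\[
\E\,\dot b^\top N\dot b-\E\,\dot b^{\circ\top}N\dot b^\circ
=2\,\E\big[2e^\top H\dot b^\circ+e^\top He\big]
\le4\delta_\tau+2\,\E|H\dot b^\circ|^2\le4\delta_\tau+2\nu_\tau .
\]
Since $\E\,\dot b^{\circ\top}N\dot b^\circ\le\nu_\tau$ and $N\succeq0$, we get $\E\,e^\top Ne\le8(\delta_\tau+\nu_\tau)$. Moreover $\E\langle g,e\rangle^2=\E\,e^\top Me$ and $M\preceq2N+3I$. Therefore
\begin{equation}\label{eq:eps}
\epsilon_\tau\le19(\delta_\tau+\nu_\tau).
\end{equation}

\medskip\noindent\emph{Step 3: the pool rarely notices client $i$.}
Let $\mu_\phi$ be the law of $V_\tau$ at angle $\phi$, and let $\bar\mu$ be its average over $\phi$. Let $\mu^0$ be the law of $V_\tau$ when $i$ is instead idle with color $t$. Define
\[
\chi_\tau=\mathbf 1\{d\bar\mu/d\mu^0\le4C_1\},\qquad F=\{\chi_\tau=0\},\qquad p_\tau=\sup_\phi\mu_\phi(F).
\]
Lemma~\ref{lem:dom} at $\phi=\pi/2$ gives $\mu_{\pi/2}(F)\le C_1\mu^0(F)+\eta\le p_\tau/4+\eta$. By \eqref{eq:deriv}, with the first choice of $g$,
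\[
\frac d{d\phi}\mu_\phi(F)=\frac a{\sigma_a}\E_{i,a,\phi}\big[\mathbf 1_F|\xi|\langle g,\dot b\rangle\big]
=\frac a{\sigma_a}\E_{i,a,\phi}\big[\mathbf 1_F|\xi|\langle g,e\rangle\big].
\]
The second equality holds because, given $\F_\tau$, the vector $\dot b^\circ$ is centered and independent of the pool's data. We also have $\E[\mathbf 1_F|\xi|^2]\le Cm(p_\tau+\eta)$. Integrating in $\phi$ and applying Cauchy--Schwarz gives
$p_\tau\le p_\tau/4+\eta+C\sqrt{\lambda(p_\tau+\eta)\epsilon_\tau}$. Thus
\begin{equation}\label{eq:flag}
p_\tau\le C(\lambda\epsilon_\tau+\eta).
\end{equation}

\medskip\noindent\emph{Step 4: an unnoticed client reveals little.}
Let $A$ record the identities of the pool members, the aggregates before round $\tau$, and the pool sums up to and including round $\tau$. Let $q_A(D)$ be the probability that the pool, when shown the recorded aggregates, produces the recorded sums. In this probability client $i$ holds $D$, and the other members draw their data from $P_0$. Let $q_A$ be the average of $q_A(D)$ over $D\sim P_0$. Define
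\[
\ell_{i,\tau}=\E_{\mu^0}\log\frac{q_A(D)}{q_A}\ge0,\qquad\ell_i=1+\sum_{\tau\le t}\ell_{i,\tau}.
\]
These numbers do not depend on $a$.

To bound their sum, consider the unmodified population, and let the pool be the block's hidden clients of color $t$. Given $A$, their data follow a product law conditioned on an event of probability $q_A$. Relative entropy with respect to a product measure is superadditive. So the divergences of the members' marginals from $P_0$ add up to at most $\log(1/q_A)$. Given the pool's identities and all data outside it, $A$ takes at most $2^{\tau L}$ values, with probabilities $q_A$. Hence $\E\log(1/q_A)\le\tau L$. Each hidden client has color $t$ with probability at least $1/(2T)$. It follows that $\sum_i\ell_{i,\tau}\le2T^2L$, and so $\sum_i\ell_i\le s+2T^3L\le3T^3L$.

Return to the experiment $\E_{i,a}$. Let $q'_A(D)\le q_A(D)$ be the same probability with the added requirement that $\chi_\tau=1$. Let $\bar q_A$ be the average of $q_A'(X,aXb_\phi+\sigma_a\xi)$ over a standard Gaussian $X$. Given $\G_\tau$ with $\chi_\tau=1$, the matrix $X$ has density $q'_A(D)/\bar q_A$ with respect to the standard Gaussian law. Put $M'=\E[gg^\top\mid\G_\tau]$. By (F3) and data processing,
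\[
\tfrac14\E[\chi_\tau\tr N(M')]\le\E\Big[\chi_\tau\log\frac{q'_A(D)}{\bar q_A}\Big]
\le\E\Big[\chi_\tau\log^+\frac{q_A(D)}{q_A}\Big]+\E\Big[\chi_\tau\frac{q_A}{\bar q_A}\Big].
\]
The first term on the right involves only $V_\tau$, and $\bar\mu\le4C_1\mu^0$ on $\{\chi_\tau=1\}$. The negative part of a log-likelihood ratio has mean at most $1$, so this term is at most $4C_1(\ell_{i,\tau}+1)$.

For the second term, condition on $\F_1$ and on the data outside the pool. Each compatible value of $A$ occurs together with $\chi_\tau=1$ with probability $\bar q_A$, and the numbers $q_A$ of these values sum to $1$. So the second term is at most $1$. We conclude that
\begin{equation}\label{eq:leak}
\E[\chi_\tau\tr N(M')]\le C\ell_i .
\end{equation}

\medskip\noindent\emph{Step 5: the recursion.}
Since $N(M')\preceq M'+I$,
\[
\E[(1-\chi_\tau)\tr N(M')]\le\E[(1-\chi_\tau)(|g|^2+d)]\le Cd(p_\tau+\eta).
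\]
Let $\tau<t$. By \eqref{eq:ci}, conditioning on the aggregate of round $\tau$ in addition to $\G_\tau$ does not change $M'$. Hence $\E[gg^\top\mid\F_{\tau+1}]=\E[M'\mid\F_{\tau+1}]$. Convexity and \eqref{eq:leak} give $\nu_{\tau+1}\le C(\ell_i/d+p_\tau)$, where we used $\eta\le\ell_i/d$. Combining this with \eqref{eq:eps} and \eqref{eq:flag},
\[
\epsilon_{\tau+1}+\ell_i/d\le C\lambda(\epsilon_\tau+\ell_i/d)+Cj_\tau .
\]
Since $\epsilon_1=0$, we obtain $\epsilon_t+\ell_i/d\le Cx_i$. The first claim now follows from \eqref{eq:flag}. For the second, take $\tau=t$ and use $\dot b=\dot b^\circ+e$:
\[
\E[\chi_t\,\dot b^\top N(M')\dot b]\le\frac{2\,\E[\chi_t\tr N(M')]}{d-1}+2\,\E\,e^\top(M'+I)e
\le C\Big(\frac{\ell_i}d+\epsilon_t+\delta_t\Big)\le Cx_i .\qedhere
\]
\end{proof}

The last lemma says that one vector cannot be aligned with many clients at once, even though each client is rotated in a different experiment. Let $\E_i$ denote $\E_{i,a}$ with $a$ drawn from the density $2a/r^2$ on $[0,r]$. Let $Q$ be the projection onto $\{b,b'\}^\perp$.

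\begin{lemma}\label{lem:op}
Let $u$ be a vector-valued function of $(b,O_t)$ with $|u|\le(nd)^3$. For both choices of $(g,\omega)$,
\begin{align*}
\sum_i\E\langle u,X_i^\top\xi_i\rangle^2&\le Cmd\,(\E|u|^2+1),\\
\sum_i\E_i\big[\omega^2(|u|^2+\langle u,Qg\rangle^2)\big]&\le Cm^2d\,(\E|u|^2+1),
\end{align*}
where $\E$ refers to the unmodified population.
\end{lemma}

\begin{proof}
The block has at most $d$ clients. Except with probability $2\eta$, every $|\xi_i|^2$ is at most $Cm$, and by (F1) the matrix with rows $X_i^\top\xi_i/|\xi_i|$ has norm at most $C\sqrt d$. This proves the first inequality, since the exceptional event contributes at most $1$ by Cauchy--Schwarz.

For the second, condition on $b$. Under $\E_i$ the point $(a\cos\phi,a\sin\phi)$ is uniform on a half-disc. So the density of $a\cos\phi$ is at most $4/\pi$ times the uniform density on $[-r,r]$. Let $\tilde P$ be the law of client $i$'s data under $\E_i$, and let $P$ be the law of a hidden client's data. A hidden client is active with probability at least $1/2$. Lemma~\ref{lem:dom} therefore gives $\tilde P(F)\le3C_1P(F)+\eta$ for all $F$.

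In the unmodified population, independently mark each hidden client of the block with probability $\min\{1,(3C_1)^{-1}d\tilde P/dP\}$, evaluated at its data. For a marked client, draw the variables $(a,\phi,b',\xi,\iota)$ from their conditional law under $\E_i$ given $b$ and these data. This defines $\omega_i$ and $Q_ig_i$. On the event that $i$ is marked, $3C_1$ times the resulting law equals the law under $\E_i$ minus a nonnegative measure of mass at most $\eta$. The missing mass contributes at most $1$ in total, by Cauchy--Schwarz. So the sum in question is at most
\[
3C_1\,\E\sum_{i\text{ marked}}\omega_i^2\big(|u|^2+\langle u,Q_ig_i\rangle^2\big)+1 .
\]
The marked pairs $(\omega_i,Q_ig_i)$ can be completed to a family of independent copies of $(\omega,Qg)$, one for each hidden client of the block. Each $Qg$ is centered and sub-Gaussian with variance proxy $1$, and $\omega\le Cm$ except with probability $\eta$. The argument of the first paragraph now finishes the proof.
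\end{proof}

\subsection{Main Result: The Lower Bound}\label{sec:mainproof}

Theorem~\ref{thm:main}(a) follows from a bound on the growth of information.

\begin{lemma}\label{lem:growth}
Assume \eqref{eq:regime}, and put $j_0=T^3L/(sd)$. Then $j_t\le(C\rho)^tj_0$ for $1\le t\le T$.
\end{lemma}

\begin{proof}
Fix a level-$t$ population and a block with score $S$. Let $u=S\min\{1,(nd)^3/|S|\}$, which is orthogonal to $b$. Set
\[
\mathcal I:=\E\langle u,S\rangle=\sum_i\E\langle u,\psi_i\rangle .
\]
Then $\E|u|^2\le\mathcal I$. Since $\E|S|^4\le C(nd)^4$, we also have $\E|S|^2\le\mathcal I+(nd)^{-6}\E|S|^4\le\mathcal I+1$.

An active client with head $a\ge0$ is an $(a,0)$-client, and one with head $-a$ is an $(a,\pi)$-client. Consequently
\begin{equation}\label{eq:flip}
|\E\langle u,\psi_i\rangle|\le r\int_0^r\frac{2a}{r^2}\,
\Big|\E_{i,a,0}\langle u,X^\top\xi\rangle-\E_{i,a,\pi}\langle u,X^\top\xi\rangle\Big|\,da .
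\end{equation}
We split both expectations according to the bit $\chi_t$ of Lemma~\ref{lem:client}.

\medskip\noindent\emph{The part with $\chi_t=0$.} This event has probability at most $C\lambda x_i$ at both endpoints. The density $2a/r^2$ is at most twice the uniform density, and $i$ is active with probability at least $1/2$. By Cauchy--Schwarz, this part of \eqref{eq:flip} is at most
\begin{equation}\label{eq:part0}
Cr\sqrt{\lambda x_i}\ \sqrt{\E\langle u,X_i^\top\xi_i\rangle^2}.
\end{equation}

\medskip\noindent\emph{The part with $\chi_t=1$.} Define $\Psi(\phi)=\E_{i,a,\phi}[\chi_t\langle Qu,X^\top\xi\rangle]$. At $\phi\in\{0,\pi\}$ the data do not depend on $b'$, and averaging over $b'$ turns $Qu$ into $\frac{d-2}{d-1}u$. It therefore suffices to bound $\Psi(0)-\Psi(\pi)$.

Fix $b$, $b'$ and the other clients. Then $\chi_tQu$ is a bounded function of client $i$'s data, and this function does not depend on $\phi$. By \eqref{eq:deriv}, $\Psi(\phi)$ is the expectation of $\frac{\sigma_a}a\int\langle\chi_tQu,\nabla p\rangle$, with $p$ evaluated at $v=b_\phi$. Differentiating in $\phi$ gives
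\[
\Psi'(\phi)=\frac a{\sigma_a}\E_{i,a,\phi}\Big[\chi_t\,(Qu)^\top\big(X^\top\xi\xi^\top X-X^\top X\big)\dot b\Big].
\]
Both $Qu$ and $\dot b$ lie in $b_\phi^\perp$. Summing over the two choices of $(g,\omega)$, we get
\[
|\Psi(0)-\Psi(\pi)|\le\pi r\sum_{(g,\omega)}\big|\E_{i,a}[\chi_t\,\omega\langle Qu,g\rangle\langle g,\dot b\rangle]\big| .
\]

Condition on $\G_t$, $\dot b$ and the data outside the pool. These determine $\chi_t$, $\omega$ and $Q$. They also determine $u$, because the pool affects $O_t$ only through its sums. By \eqref{eq:ci}, the conditional mean of $gg^\top$ is $M=\E_{i,a}[gg^\top\mid\G_t]$. Since $Qu\perp\dot b$,
\[
|(Qu)^\top M\dot b|=|(Qu)^\top(M-I)\dot b|\le\sqrt{(Qu)^\top(M+I)Qu}\ \sqrt{\dot b^\top N(M)\dot b}.
\]
By Cauchy--Schwarz and Lemma~\ref{lem:client}, this part of \eqref{eq:flip} is at most
\begin{equation}\label{eq:part1}
Cr^2\sqrt{x_i}\sum_{(g,\omega)}\sqrt{\E_i\big[\omega^2(|u|^2+\langle u,Qg\rangle^2)\big]}.
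\end{equation}

\medskip\noindent\emph{Summation.} Add \eqref{eq:part0} and \eqref{eq:part1} over $i$, and apply Cauchy--Schwarz and Lemma~\ref{lem:op}. Using $r^2m\le\lambda$,
\[
\mathcal I\le C\lambda\sqrt{d\,(\mathcal I+1)\textstyle\sum_ix_i},
\qquad\text{and hence}\qquad
\E|S|^2\le2+C\lambda^2d\sum_ix_i .
\]
Lemma~\ref{lem:client} and the definition of $j_0$ give $\sum_ix_i\le3s\sum_{\tau=0}^{t-1}(C\lambda)^{t-1-\tau}j_\tau$. Insert this in \eqref{eq:orth}, where there are at most $2n/s$ blocks, and divide by $d^2$. The additive terms $T\lambda/d$ and $4n/(sd^2)$ are at most $C\rho j_0$. Since $\lambda\le\rho$, we obtain
\[
j_t\le\sum_{\tau=0}^{t-1}(C\rho)^{t-\tau}j_\tau .
\]
By induction, $j_t\le(2C\rho)^tj_0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Here $d$ is again the original dimension. Project the span of $\hat B$ onto the first $d-k+1$ coordinates, and let $\Delta$ be the distance from $b$ to the projected subspace. Then $\dist(\hat B,B^*)\ge\Delta$. Let $\mathcal V$ be the event that Assumption~\ref{as:div} holds. By Cauchy--Schwarz,
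\[
\tfrac14\le\Prob(\mathcal V)^2\le\E[\mathbf 1_{\mathcal V}\Delta^2]\ \E\Delta^{-2}.
\]
The first factor is at most the worst-case risk of the protocol. The second is controlled by Lemma~\ref{lem:hardy}, since our bounds on $j_T$ hold for every value of the variables on which we conditioned.

With \eqref{eq:full} this gives $\Risk(T,L)\ge c\min\{1,dk/(nm)\}$, which proves the claim if $nm\le dk$. So assume $nm>dk$. Then $\rho\ge\lambda\ge1$.

If $T\ge2$ and $\lambda^2>d/\log(nd)$, then $d^2/L\le\lambda^2$. Hence $(d^2/L)\rho^{-T}\le(\lambda/\rho)^2\le dk/(nm)$, and the claim again follows from the bound just proved.

In all remaining cases \eqref{eq:regime} holds, and Lemma~\ref{lem:growth} gives
\[
\Risk(T,L)\ge c\min\Big\{1,\ \frac{d\min\{n,d\}}{T^3L}\,(C\rho)^{-T}\Big\}.
\]
Absorb $T^3$ into $C^T$, and average the two lower bounds.
\end{proof}

\subsection{Main Result: The Upper Bound}

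\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
For a large constant $C$, put
\[
\alpha=C\sqrt{\frac{dk\log(nd)}{nm_0}},\qquad\beta=\frac{Ck\log(nd)}{m_0}\sqrt{\frac dn}.
\]
Since $m_0\ge cm/\log d$, the claim is trivial unless $\alpha$ and $\beta$ are smaller than any constant we choose. We assume this. The exceptional events below have total probability at most $(nd)^{-10}\le\alpha^2$, and we work outside them.

\medskip\noindent\emph{One round.} Let $Z,Z'\in\R^{n\times d}$ have rows $z_i,z_i'$, and let $\hat M=Z^\top Z'/n$. Condition on the past and on the labels of the current batches. Given its labels $y$, the vector $z_i$ is Gaussian. Its mean is $c_iB^*w_i$, where $c_i=|y|^2/(m_0(|w_i|^2+\sigma_i^2))$, and its covariance is at most $(|y|^2/m_0^2)I$. (If $w_i=0$ and $\sigma_i=0$, put $c_i=1$.)

Since $m_0\ge C\log(nd)$, all $c_i$ and $c_i'$ lie in $[\frac12,2]$. So $Z=\bar Z+G$, where $\bar Z=\bar ZB^*B^{*\top}$, $\|\bar Z\|\le2\sqrt{n/k}$, and (F1) applies to $G$ with $v=6/m_0$. The same holds independently for $Z'$. Moreover
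\[
\bar M:=\bar Z^\top\bar Z'/n=B^*WB^{*\top},\qquad\tfrac1{200k}I\preceq W\preceq\tfrac4kI .
\]

Let $A\in\R^{d\times p}$ have orthonormal columns and let $V\in\R^{d\times q}$, with $p,q\ge k$. Suppose both are determined by the past. Apply (F1) to the three terms of $n(\hat M-\bar M)=G^\top\bar Z'+\bar Z^\top G'+G^\top G'$, conditioning on $G'$ in the last one. This gives
\begin{align*}
n\|A^\top(\hat M-\bar M)V\|\le{}&C\sqrt{\frac{n\log(nd)}{km_0}}\Big(\sqrt p\,\|B^{*\top}V\|+\sqrt q\,\|V\|\Big)\\
&+\frac{C\log(nd)}{m_0}\sqrt{(p+q)(n+q)}\,\|V\| .
\end{align*}
Taking $A=I$, and then $A=B^*$ with $q=k$, we get
\begin{align}
k\|(\hat M-\bar M)V\|&\le\alpha\|B^{*\top}V\|+\big(\beta+\alpha\sqrt{q/d}\big)\|V\|&&(k\le q\le d),\label{eq:ua}\\
k\|B^{*\top}(\hat M-\bar M)V\|&\le(\alpha+\beta)\sqrt{k/d}\,\|V\|&&(q=k).\label{eq:ub}
\end{align}
In particular $\|\hat MU_{t-1}\|\le5$, so the modular sum is decoded correctly. The rounding error $E$ in $Y_t$ has norm at most $d(nd)^{-4}\le\beta/\sqrt{kd}$. We add $EU_{t-1}^\top$ to $\hat M$. Then $Y_t=\hat MU_{t-1}$ exactly, and \eqref{eq:ua} and \eqref{eq:ub} still hold after doubling $\beta$.

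\medskip\noindent\emph{Iteration.} We construct matrices $V_t\in\R^{d\times k}$ whose columns lie in the span of $U_t$, with $B^{*\top}V_t=I$ and $\|V_t\|\le C_2\sqrt{d/K}$ for an absolute constant $C_2\ge4$. Start with $V_0=\Omega(B^{*\top}\Omega)^+$. It satisfies the bound because $K\ge Ck\log(nd)$.

Given $V_{t-1}$, inequality \eqref{eq:ub} shows that $\sigma_{\min}(B^{*\top}\hat MV_{t-1})\ge\frac1{400k}$. Define
$V_t=\hat MV_{t-1}(B^{*\top}\hat MV_{t-1})^{-1}$. By \eqref{eq:ua},
\[
\|V_t\|\le1+400\big((1+C_2)\alpha+\beta\|V_{t-1}\|\big)\le2+400\beta\|V_{t-1}\| .
\]
This preserves the bound on $\|V_t\|$. It also gives
\begin{equation}\label{eq:V}
\|V_{T'-1}\|\le4+(400\beta)^{T'-1}C_2\sqrt{d/K}.
\end{equation}

\medskip\noindent\emph{Truncation.} In the last round write $U=U_{T'-1}$, $V=V_{T'-1}$ and $U_\perp=(I-B^*B^{*\top})U$. Then
\[
Y_{T'}=\hat MB^*B^{*\top}U+\hat MU_\perp .
\]
By \eqref{eq:ua}, the column space of $\hat MB^*$ is within distance $C\alpha$ of that of $B^*$, and $k\|\hat MU_\perp\|\le\beta+\alpha\sqrt{K/d}$. Since $V=UU^\top V$, we also have $\sigma_k(Y_{T'})\ge\sigma_k(\hat MV)/\|V\|\ge1/(400k\|V\|)$. The top $k$ left singular space of $Y_{T'}$ is within distance $\|\hat MU_\perp\|/\sigma_k(Y_{T'})$ of the column space of $\hat MB^*$. Using $\|V\|\le C_2\sqrt{d/K}$ and \eqref{eq:V},
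\[
\dist(\hat B,B^*)\le C\alpha+400\|V\|\big(\beta+\alpha\sqrt{K/d}\big)\le C(\alpha+\beta)+C(400\beta)^{T'}\sqrt{d/K}.
\]
Since $m\ge k$, we have $\alpha^2+\beta^2\le C\log^4(nd)\,dk/(nm)$. One logarithm can be saved as follows. If $m\ge k\log(nd)$, then $\beta^2\le C\log^3(nd)\,dk/(nm)$ directly. If $m<k\log(nd)$, then $k\ge C_0\log(nd)$ by Assumption~\ref{as:range}. Every application of (F1) above then has $p+q\ge\log(1/\eta)$, so the factor $\log(nd)$ can be dropped from the definition of $\beta$, and the same bound follows. In both cases
\[
\alpha^2+\beta^2\le C\log^3(nd)\,\frac{dk}{nm}.
\]
If $T'<T$, then $T'=\lceil\log d\rceil$ and the term $(400\beta)^{T'}\sqrt{d/K}$ is at most $C\beta$. If $T'=T$, we use $d/K\le Cd^2\log(nd)/L$ and $\beta^2\le C\log^4(nd)\,dk^2/(nm^2)$. Squaring the bound on the distance proves the claim in either case.
\end{proof}

\subsection{Proof Challenges}

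\emph{(i) Bandwidth is not the obstacle.} By Section~\ref{sec:compare}, the lower bound is false if the server can read the messages separately. An argument that limits only the length of each client's message therefore cannot prove it. The colors supply a split of the clients that the protocol cannot anticipate, and across this split it must still pass through $L$ bits. An active client hidden among idle ones then conveys only about $L/s$ bits per round, through a channel that carries almost no information about the direction $\dot b$.

\emph{(ii) Clients return.} After the first round, the aggregates depend on each client's own data. A protocol could try to align them with a particular client, or to identify the active clients and let only those speak. Steps 2 and 3 of Lemma~\ref{lem:client} control these two effects. Together they multiply the error terms by $O(\lambda)$ per round. This is at most the growth $O(\rho)$ that the protocol obtains anyway, so reusing data does not change the rate.

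\end{document}
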